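# Fighting Bandits with Almost No Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Lee and Tewari (2015) conjectured that Follow the Perturbed Leader has $O(\sqrt T)$ regret in the adversarial multi-armed bandit problem whenever the hazard rate of its noise is bounded in the tail. We show that the exact exponent guaranteed by this condition is $2/3$. First, we construct a non-negative noise distribution, with hazard rate bounded outside every neighborhood of zero, whose regret is at least $T^{2/3-o(1)}$ under every tuning. Second, we show that every finite-mean density satisfying the condition attains $T^{2/3+o(1)}$, however singular it is elsewhere. The upper bound relies on bandit feedback: with full information, the regret of our example is $T^{1-o(1)}$.

## 1 Introduction

In the adversarial *multi-armed bandit* problem, a learner repeatedly picks one of $N$ arms and sees only the loss of that arm. The EXP3 algorithm has regret $O(\sqrt{TN\log N})$ over $T$ rounds (Auer et al., 2002), and the minimax rate is $\Theta(\sqrt{TN})$ (Audibert and Bubeck, 2009).

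*Follow the Perturbed Leader* (FTPL) adds noise to the cumulative loss of each arm and plays the arm that then looks best (Hannan, 1957; Kalai and Vempala, 2005). Abernethy, Lee and Tewari (2015), henceforth ALT, proved that its bandit version has $O(\sqrt T)$ regret if the *hazard rate* of the noise is bounded on the whole real line. Some of their examples, such as the Weibull distribution with shape below one, have a hazard rate that blows up at zero. They removed the singularity by conditioning the noise to be large. In their introduction they conjectured that a hazard rate bounded *in the tail region* is necessary and sufficient for $O(\sqrt T)$ regret. If so, the conditioning would be superfluous.

The closest later work is by Li and Tewari (2018). They refuted a different conjecture of ALT, that Gaussian noise gives linear regret. Their generalized hazard rate also allows a singularity $|x|^{-\alpha}$ in the density, at the price of a bound $O(T^{1/(2-\alpha)})$, whose exponent tends to one as $\alpha\to1$. Other work has used heavy tails to improve the dependence on $N$ (Kim and Tewari, 2019; Honda et al., 2023; Lee et al., 2024) and adaptive noise to treat linear bandits (Wei, 2026). To our knowledge, the sufficiency of the tail condition has remained open.

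With full information, a spike in the density is easy to exploit: the adversary keeps two arms nearly tied. With bandit feedback, the algorithm compares random *estimates*, and an oblivious adversary does not know when these are tied. We determine how much protection this randomness gives. For every fixed $N\ge2$:

1. The tail condition is not sufficient. For one explicit distribution satisfying it, an oblivious adversary forces regret $T^{2/3-o(1)}$ at every noise scale. Conditioning this distribution restores $O(\sqrt T)$, so that step of ALT cannot be dropped.
2. No distribution satisfying the condition has a larger exponent. In particular, for unconditioned Weibull noise of shape $\kappa<1/2$, we improve the exponent $1/(1+\kappa)$ given by Li and Tewari's bound to $2/3+o(1)$.

## 2 Gradient-Based Prediction with a Tail-Bounded Hazard Rate

Before play begins, the adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^N$. In round $t$ the learner plays an arm $i_t$ and observes $\ell_{t,i_t}$. Its regret is
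$$\mathrm{Regret}_T=\max_i\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i}).$$

**Note on constants.** The number of arms is fixed. Positive constants $c,C$ may change from line to line. They may depend on $N$, on the noise distribution and, in Section 4, on a parameter $\delta$. They never depend on $T$, the losses or the noise scale.

### 2.1 The Algorithmic Template

Let $Z_1,\dots,Z_N$ be i.i.d. from a distribution $\mathcal D$ with density $f$ and survival function $\bar F(x)=\mathbb P[Z_1>x]$. For a scale $\eta>0$, put $\tilde\Phi(G)=\mathbb E\max_i(G_i+\eta Z_i)$. We study the gradient-based prediction algorithm of ALT with this potential.

> **Framework 1.** Start with $\hat G_0=0$. For $t=1,\dots,T$:
>
> - **Sampling:** draw $i_t$ from $p_t=\nabla\tilde\Phi(\hat G_{t-1})$, the law of $\arg\max_i(\hat G_{t-1,i}+\eta Z_i)$.
> - **Estimation:** set $\hat\ell_t=(\ell_{t,i_t}/p_{t,i_t})\,\mathbf e_{i_t}$.
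> - **Update:** set $\hat G_t=\hat G_{t-1}-\hat\ell_t$.

Write $R_T(\mathcal D,\eta)$ for the supremum of $\mathbb E\,\mathrm{Regret}_T$ over loss sequences, and $D_{\tilde\Phi}$ for the Bregman divergence of $\tilde\Phi$.

**Lemma 2.1** (ALT, Lemma 2.1, applied to this potential).
$$\mathbb E\,\mathrm{Regret}_T\le\underbrace{\eta\,\mathbb E[\max_iZ_i-Z_1]}_{\text{over- and underestimation penalties}}+\underbrace{\sum_{t=1}^T\mathbb E\,D_{\tilde\Phi}(\hat G_t,\hat G_{t-1})}_{\text{divergence penalty}}.$$

### 2.2 A Weaker Kind of Smoothness

**Definition 2.2** (Tail-bounded hazard rate). A distribution is *tail-bounded* if it has a density and a finite mean, $\bar F>0$ everywhere, and the hazard rate $f/\bar F$ is bounded on some half-line $[x_0,\infty)$.

A globally bounded hazard rate makes $\log\nabla_i\tilde\Phi$ Lipschitz, which gives the differential consistency used by ALT. Under the tail condition we retain uniform continuity.

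**Lemma 2.3.** *Let $\mathcal D$ be tail-bounded. For every $\epsilon>0$ there is $\rho>0$ such that, for all $\eta$ and $i$,*
$$\|G-G'\|_\infty\le\rho\eta\quad\Longrightarrow\quad\nabla_i\tilde\Phi(G')\le e^\epsilon\,\nabla_i\tilde\Phi(G).$$

*Proof.* The function $\log\bar F$ is continuous, tends to $0$ at $-\infty$, and is Lipschitz on $[x_0,\infty)$. Hence it is uniformly continuous. Choose $\rho$ with $\bar F(x-2\rho)\le e^\epsilon\bar F(x)$ for all $x$, and use
$$\nabla_i\tilde\Phi(G)=\mathbb E\,\bar F\Big(\max_{j\ne i}\{Z_j+(G_j-G_i)/\eta\}\Big).\qquad\square$$

## 3 A Counterexample via Focusing

**Theorem 3.1.** *There is a tail-bounded distribution $\mathcal D^*$ on $[0,\infty)$, with hazard rate bounded on $[x,\infty)$ for every $x>0$, such that for every $N\ge2$ and all large $T$,*
$$\inf_{\eta>0}R_T(\mathcal D^*,\eta)\ \ge\ T^{2/3}\exp\big(-C\sqrt{\log T\log\log T}\big).$$

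The adversary will steer the estimated gap between two arms to a known value without observing it. When an unlikely arm is played, the gap jumps by an amount proportional to the inverse of that arm's probability. Where this inverse is constant, the jump is a translation. Where it is a linear staircase, the jump multiplies the index of the step by an integer and preserves the position within the step. Alternating these two operations confines the gap to ever coarser lattices, until one lattice point remains. The adversary then moves that point to zero, where the potential is almost non-differentiable.

### 3.1 The Distribution

For integers $k\ge10$ put
$$m_k=\frac5{k(k+1)},\quad w_k=8^{-k},\quad d_k=k^{-3},\quad r_k=d_k2^{-\lceil k/2\rceil},\quad x_k=7k+1-\frac1k.$$
Let $\mathcal D^*$ be the mixture in Table 1. Write $W=Z_2-Z_1$ and $q(x)=\mathbb P[W>x]$.

| Component | Mass | Location |
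|---|---|---|
| spike $k$ | $m_k$ | uniform on $[1/k-w_k,\,1/k]$ |
| staircase $k$ | $2^{8-k}d_k$ | within $7k+1+[0,d_k]$ |
| filler $k$ | $2^{8-k}(1-d_k)$ | uniform on $7k+3+[0,1/10]$ |

*Table 1: The components of $\mathcal D^*$, for $k\ge10$. The spikes have total mass $1/2$.*

**Lemma 3.2.** *The staircases can be given densities so that the hazard rate is at most $12$ on $(1/10,\infty)$, and the following holds. For each $k$ there are $q_k\in[2^{7-k},2^{9-k}]$ and $\lambda_k\in[m_k/2,2m_k]$ with*
$$q(x)=q_k\quad\text{for }x\in[x_k-d_k,x_k],\tag{1}$$
$$q(x_k+y+u)=\frac{q_k}{1+\lambda_ky}\quad\text{for }y\in r_k\mathbb Z\cap[0,d_k],\ |u|\le r_k/4.\tag{2}$$

*Proof.* Every component lies in $\{0,1,3\}+7\mathbb Z+[0,1/10]$, and the six non-zero differences of $0,1,3$ are distinct modulo $7$. So $W$ can lie in $I=[x_k-d_k,x_k+2d_k]$ only if $Z_2$ comes from staircase $k$ and $Z_1$ from some spike $j$. In that case
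$$W\in7k+1-1/j+[0,d_k+w_j].$$
This interval misses $I$ unless $j=k$, because $|1/j-1/k|>2d_k+w_j$ for $j\ne k$. The pair with $j=k$ has probability $\mu_k=m_k2^{8-k}d_k$ and gives $W\ge x_k$.

This proves (1), and shows that $q_k:=q(x_k)$ depends only on the masses in Table 1. Moreover $q_k\le\bar F(x_k)=2^{9-k}$. Taking $Z_1$ from a spike and $Z_2$ beyond filler $k$ shows that $q_k-\mu_k\ge2^{7-k}$. Define
$$\lambda_k=\frac{\mu_k}{d_k(q_k-\mu_k)}\in[m_k/2,2m_k],\qquad \varphi(y)=\frac{q_k}{1+\lambda_ky},$$
so that $\varphi(0)-\varphi(d_k)=\mu_k$.

For $y=r_k,2r_k,\dots,d_k$, spread a fraction $(\varphi(y-r_k)-\varphi(y))/\mu_k$ of staircase $k$ uniformly over the middle third of $7k+1+[y-r_k,y]$. Since $w_k\le r_k/12$, this gives (2).

The density on staircase $k$ is at most $3q_k\lambda_k/m_k\le12\cdot2^{8-k}$, and on filler $k$ it is at most $10\cdot2^{8-k}$. On both, $\bar F\ge2^{8-k}$. $\square$

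Only finitely many spikes meet $[x,\infty)$ when $x>0$, so the hazard rate is bounded there. Table 1 also gives
$$c\,2^{-x/7}\le q(x)\le\bar F(x)\le C\,2^{-x/7}\qquad(x\ge0).\tag{3}$$
In particular the mean is finite. Write $\mathrm{lv}(y)=7\log_2y$ for the level at which $q$ and $\bar F$ are of order $1/y$.

### 3.2 Steering the Estimates

Appendix B treats very small and very large $\eta$. Here we assume $T^{1/4}\le\eta\le T^{2/3}$, with $T$ large. Put
$$K=\big\lceil e^{\sqrt{\log T\log\log T}}\,\big\rceil,\qquad\Lambda=\mathrm{lv}(T^4).$$
Thus $K=T^{o(1)}$, and $K$ exceeds every fixed power of $\log T$.

Fix $k$ with $\eta K^2\le2^k<2\eta K^2$. Write $x_*=x_k$ and $q_*=q_k$, and drop the subscript from $m,w,d,r,\lambda$. Then $q_*\asymp1/(\eta K^2)$ and $x_*+1\le\Lambda$. The quantities $1/m,1/d,1/\lambda$ are polylogarithmic in $T$, and $\eta^{-1/2-o(1)}\le r\le\eta^{-1/2}$.

Arms $3,\dots,N$ always get loss $1$, and arm 1 always gets loss at most $1/2$. We describe a round by the pair $(\ell_1,\ell_2)$ of losses of the first two arms, omitting the time index. Define the gaps
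$$X^j=(\hat G_1-\hat G_j)/\eta,\qquad X=X^2.$$
A play of arm 2 raises $X$ by $\ell_2/(\eta p_2)$, and a play of arm 1 lowers it by $\ell_1/(\eta p_1)$. The mean increment is $(\ell_2-\ell_1)/\eta$.

We always have $p_2\le q(X)$ and $p_1\le1-q(X)$. In particular $p_2\le T^{-3}$ when $X\ge\Lambda$, and we then say that arm 2 is *asleep*.

If $X^j\ge b':=\mathrm{lv}(\eta^{2/3})$ for all $j\ge3$, then also
$$p_2\ge(1-\varepsilon)q(X),\qquad p_1\ge(1-\varepsilon)(1-q(X)),\qquad\varepsilon:=N\bar F(b')=O(\eta^{-2/3}).\tag{4}$$
Indeed, $Z_1\ge0$, so arm $j$ can beat arm 1 only if $Z_j>b'$. **In this subsection we assume that (4) holds in every round.** Section 3.3 justifies this.

The adversary uses three moves.

- $\mathrm{Push}(n)$ consists of $\lceil n\rceil$ rounds of $(0,1)$.
- $\mathrm{Slide}(a)$ consists of $\lceil2\eta a\rceil$ rounds of $(1/2,1)$, with the last loss of arm 1 reduced so that its losses total $\eta a$.
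- $\mathrm{Jump}(h)$, for $\Lambda\le h\le K^{3/2}$, consists of $\lceil1/q_*\rceil$ rounds of $(0,h\eta q_*)$. Note that $h\eta q_*\le1$.

**Lemma 3.3.** *Suppose a move starts from $X=x$.*

*(a) If $0\le a\le K^4$ and $x-a\ge x_*-1$, then $\mathrm{Slide}(a)$ ends within $\eta^{-3/5}$ of $x-a$ with probability at least $1-C\Lambda/K^2$.*

*(b) If $x\ge\Lambda$, then $\mathrm{Jump}(h)$ leaves $X$ unchanged with probability at least $1-T^{-2}$.*

*(c) If $x\in[x_*-d,\,x_*+d+r/4]$, then $\mathrm{Jump}(h)$ ends within $\eta^{-3/5}$ of $x+hq_*/q(x)$ with probability at least $1/3$.*

*Proof.* (a) Let $M$ be the running sum of $(\hat\ell_1-\ell_1)/\eta$ during the move. Stop when arm 2 is played or $|M|>\eta^{-3/5}$. Until then $X\ge x_*-2$, so $p_2\le C/(\eta K^2)$ and $1-p_1\le C\eta^{-2/3}$.

The stopped martingale $M$ therefore has variance at most $CK^4\eta^{-5/3}$. So $|M|$ exceeds $\eta^{-3/5}$ with probability at most $K^{-2}$. Before stopping, arm 2 is asleep except in the last $C\eta\Lambda$ rounds of the move. It is therefore played with probability at most $T^{-2}+C\Lambda/K^2$.

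(b) Arm 2 is asleep, and arm 1 has zero loss.

(c) By (2) and (4), $p_2\ge q_*/2$ until arm 2 is played. So it is played with probability at least $1-e^{-1/2}>0.39$. The gap then rises by
$$hq_*/p_2=hq_*/q(x)+O(h\varepsilon),$$
and arm 2 falls asleep. A second play has probability at most $T^{-2}$. $\square$

**Lemma 3.4** (Focusing). *There is a random sequence of moves, independent of the learner and lasting at most $\eta K^4/2$ rounds, with the following property. From any state with $|X|<\Lambda$, it ends with $|X-x_*|\le r$ with probability at least $K^{-C}$.*

*Proof.* Say that $X$ is *on grid $s$ with error $u$* if $X=x_*+y+u$ for some $y\in s\mathbb Z\cap[0,d]$.

We first reach grid $r$, with error at most $r/8$ apart from the errors of Lemma 3.3. We then repeatedly pass from grid $s$ to grid $Ks$. There are fewer than $K^2$ moves in total, and each adds at most $\eta^{-3/5}$ to the error. So $|u|\le r/4$ throughout, and we omit these additions from the notation.

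**Reaching grid $r$.** Apply $\mathrm{Push}(\eta K^3)$. During this move $X$ is non-decreasing and $X_t-t/\eta$ is a martingale. Steps taken from below $x_*+1$ have size at most $CK^2$. By optional stopping, the expected number of rounds spent below $x_*+1$ is at most $C\eta K^2$.

Apply Markov's inequality to this number and to the total increase of $X$. It shows that the push ends in $[x_*+1,4K^3]$ with probability at least $1/3$.

Now apply $\mathrm{Slide}(a)$ with $a$ uniform on $[0,4K^3]$. The points on grid $r$ with error at most $r/8$ form a set of measure at least $d/4$. So this part succeeds with probability at least $cd/K^3$.

**Stretching.** Suppose $X=x_*+y+u$ is on grid $s$, where $s$ is a multiple of $r$. Apply $\mathrm{Jump}(h)$ with $h=(K-1)/\lambda$. By (2) and Lemma 3.3(c), with probability at least $1/3$ the new gap is
$$x_*+y+u+h(1+\lambda y)=x_*+h+Ky+u.$$
The lattice coordinate has been multiplied by $K$, while the error has not been amplified.

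**Folding.** Let $P=2\Lambda$ and draw $\theta$ uniformly from $[0,P)$. For $j=1,\dots,K$, let $e_j$ be the least point of
$$(2P-\theta-jP+Ks\mathbb Z)\cap[-d,0],$$
or $0$ if there is none. Put $h_j=(K-j+1)P-e_j$. These numbers do not depend on $y$. Apply, in order:

1. $\mathrm{Slide}(h-2P+\theta)$;
2. $\mathrm{Slide}(P)$ followed by $\mathrm{Jump}(h_j)$, for each $j=1,\dots,K$;
3. $\mathrm{Slide}(P)$.

If none of these jumps has yet changed the gap, $\mathrm{Jump}(h_j)$ starts from $x_*+z_j+u$, where
$$z_j=Ky+2P-\theta-jP.$$
We have $z_1>0$ and $z_K<-P$. So with probability $d/(2P)$ over $\theta$, some $j$ has $z_j\in[-3d/4,-d/4]$. Suppose this happens.

Arm 2 is asleep during the earlier jumps. Jump $j$ starts in the flat interval (1), so with probability at least $1/3$ it adds $h_j$ to the gap. Arm 2 is then asleep during all later jumps. The remaining slides total $(K-j+1)P$, so the final gap is
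$$x_*+(z_j-e_j)+u,\qquad\text{where }z_j-e_j\in Ks\mathbb Z\cap[0,d].$$
This is on grid $Ks$.

**Iterating.** By Lemma 3.3, one stretch and fold succeeds with probability at least
$$\frac d{2P}\cdot\frac19\cdot\Big(1-\frac{C\Lambda}{K^2}\Big)^{2K+2}\ge(\log T)^{-5},$$
and takes $O(\eta K^3)$ rounds. After $O(\log T/\log K)$ repetitions we have $s>d$, which forces $y=0$. The overall success probability is at least
$$cdK^{-3}\exp\Big(-C\,\frac{\log T\log\log T}{\log K}\Big)\ge K^{-C}.\qquad\square$$

An *attack* has four parts and lasts at most $\eta K^4$ rounds:

1. the focusing sequence of Lemma 3.4;
2. a *descent*, which is $\mathrm{Slide}(x_*)$ with the loss of arm 2 changed to $0$;
3. a *wait* of $\lceil50\eta\Lambda^2\rceil$ rounds of $(1/2,1/2)$;
4. $\mathrm{Push}(6\eta\Lambda)$.

We measure its effect with the convex function $\Psi(x)=\mathbb E(W-x)^+$, whose derivative is $-q$. Put
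$$D_t=\Psi(X_t)-\Psi(X_{t-1})+q(X_{t-1})(X_t-X_{t-1})\ \ge0.$$

**Lemma 3.5.** *If an attack starts from $|X|<\Lambda$, the expected sum of $D_t$ over its rounds is at least $K^{-C}\eta^{-1/2}$.*

*Proof.* Condition on successful focusing, and let $\zeta=\Lambda/\sqrt\eta$. While $X\ge-1$ we have $p_1\ge c$. So the martingale part of the descent, stopped if $X<-1$, has variance at most $C\Lambda/\eta$. By Kolmogorov's inequality, with probability at least $1-C/\Lambda$ the descent ends at a point $x$ with $|x|\le\zeta$. Condition on this as well.

During the wait, $X$ is a martingale with conditional variance
$$\frac1{4\eta^2}\Big(\frac1{p_1}+\frac1{p_2}\Big)\ge\eta^{-2}.$$
Let $\sigma$ be the number of rounds until $|X|>4\zeta$ or the wait ends, and let $X'$ be the gap at that moment. The steps up to then are $O(1/\eta)$, so $|X'|\le5\zeta$ and $\mathbb E\sigma\le25\eta\Lambda^2$. Hence $|X'|>4\zeta$ with probability at least $1/2$, and $\mathbb E|X'|\ge2\zeta$.

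Take $W$ independent of the run. The expected sum of $D_t$ over these $\sigma$ rounds is
$$\mathbb E\Psi(X')-\Psi(x)=\tfrac12\,\mathbb E_W\big[\mathbb E_{X'}|X'-W|-|x-W|\big].$$
The bracket is non-negative by Jensen's inequality. When $|W|\le w$ it is at least $\zeta-2w\ge\zeta/2$, and spike $k$ gives $\mathbb P[|W|\le w]\ge m^2$. So the expected sum is at least $m^2\zeta/4$. Multiplying by the probability from Lemma 3.4 finishes the proof. $\square$

### 3.3 From Attacks to Regret

The loss sequence opens with a warm-up, $\mathrm{Push}(6\eta\Lambda)$. The adversary then starts new *episodes* as long as fewer than $T/2$ rounds have elapsed. Independently of the past, an episode is an attack with probability $\pi=1/(8\eta K^4)$, and otherwise it is a single round of $(1/2,1)$. The remaining rounds are $(0,1)$. The entire sequence can be drawn before play begins.

Let $b=\mathrm{lv}(\eta^{1/4})$. Let $\tau$ be the first time, from the end of the warm-up onward, at which $X<-b$ or $X^j<b'$ for some $j\ge3$.

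**Lemma 3.6.** $\mathbb P[\tau\le T]\le T^{-2}$.

The proof is a drift argument, given in Appendix A. It is the reason why slides give arm 2 a loss of $1$.

*Proof of Theorem 3.1.* For the analysis, delete arms $3,\dots,N$ after time $\tau$. By Lemma 3.6 this changes the expected regret against arm 1 by at most $2/T$. Now (4) holds in every round after the warm-up.

**Regret dominates the divergence.** The extra arms never have smaller loss than arm 1. By (4), the expected regret against arm 1 is at least
$$\sum_t\mathbb E\big[p_{t,2}(\ell_{t,2}-\ell_{t,1})\big]\ge\eta\sum_t\mathbb E\big[q(X_{t-1})(X_t-X_{t-1})\big]-\varepsilon T-C\eta\Lambda.$$
The last sum equals $\mathbb E[\sum_tD_t+\Psi(0)-\Psi(X_T)]$.

Up to and including time $\tau$ we have $X\ge-b-1$. After $\tau$, the conditional expectation of the total downward movement is at most $T/\eta$. Since $\Psi(x)\le C+\max(-x,0)$, Lemma 3.6 gives $\mathbb E\Psi(X_T)\le C\Lambda$. Therefore
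$$R_T(\mathcal D^*,\eta)\ge\eta\,\mathbb E\sum_tD_t-\varepsilon T-C\eta\Lambda.\tag{5}$$

**Many attacks start from $|X|<\Lambda$.** Call a play of arm 2 while it is asleep an *accident*. The probability of any accident is at most $T^{-2}$. Let $V=\max(X,0)$ before the first accident, and $V=0$ from then on.

Every round raises $V$ by at most $1/\eta$ in expectation, so every episode raises it by at most $2/\eta$. Now suppose an episode starts with arm 2 asleep and no accident so far. A single round of $(1/2,1)$ then lowers $V$ by at least $1/(2\eta)$ in expectation. So the expected change over the episode is at most
$$-\frac{1-\pi}{2\eta}+\pi K^4\le-\frac1{4\eta}.$$

Let $H$ be the expected number of such episodes, and $L$ the expected number that start from $X<\Lambda$. Since $V\ge0$, and $\mathbb EV\le C\Lambda$ after the warm-up,
$$H/4\le2L+C\eta\Lambda.$$
Episodes have mean length at most $2$, so Wald's identity gives $H+L\ge T/5-1$. Hence $L\ge cT$.

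Episodes that start from $X\le-\Lambda$ come after $\tau$, so their expected number is at most $1$. Thus in expectation at least $c\pi T$ attacks start from $|X|<\Lambda$.

**Conclusion.** Insert Lemma 3.5 into (5), and recall that $\varepsilon=O(\eta^{-2/3})$. For some constant $C_1$,
$$R_T(\mathcal D^*,\eta)\ge K^{-C_1}\frac T{\sqrt\eta}-C\eta\log T.$$
This is at least $T^{2/3}K^{-C_1}$ when $T^{1/4}\le\eta\le T^{2/3}K^{-C_1}$. Lemma B.1 covers all other values of $\eta$. $\square$

## 4 A Matching Upper Bound via Anti-Concentration

**Theorem 4.1.** *Let $\mathcal D$ be tail-bounded and let $\delta\in(0,1/4]$. For all $T$ and $\eta$,*
$$R_T(\mathcal D,\eta)\le C\big(\eta+T\eta^{-1/2+\delta}\big).$$
*In particular, $\eta=T^{2/3}$ gives regret at most $T^{2/3+o(1)}$.*

We have no bound on the Hessian of $\tilde\Phi$. Instead, we fix the perturbation and let the randomness of the estimates limit how often the leader changes. Devroye et al. (2013) count leader changes in a similar spirit, for a random walk that their algorithm adds deliberately.

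### 4.1 A Small-Ball Estimate

**Lemma 4.2.** *For every $\delta\in(0,1/4]$ there are $\epsilon\in(0,1/10]$ and $C$ with the following property. Let $M$ be a martingale with $M_0=0$ and increments bounded in absolute value by $B$. Suppose the conditional variance of its $t$-th increment lies in $[e^{-4\epsilon}v_t,e^{4\epsilon}v_t]$, where $v_t\ge0$ is deterministic. Then for every $y$,*
$$\mathbb P\big[|M_n-y|\le B\big]\le C\Big(1+B^{-2}\sum_{t\le n}v_t\Big)^{-1/2+\delta}.$$

This is a variant of estimates of Armstrong and Zeitouni (2016) and Lee, Peres and Smart (2014). Some loss in the exponent is unavoidable (Gurel-Gurevich et al., 2013). We need to allow arbitrarily small $v_t$, so Appendix C gives a proof, using the test-function method of Armstrong and Zeitouni.

### 4.2 Divergence Analysis

**Lemma 4.3.** *Take $\epsilon$ from Lemma 4.2 and $\rho$ from Lemma 2.3. For large $\eta$, the divergence penalty of any $n\le\rho\eta/4$ consecutive rounds is at most $C\eta^{1/2+\delta}$.*

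*Proof.* Condition on the past and number these rounds $1,\dots,n$. Let $\hat G_0$ now denote the starting estimate, and put $p^0=\nabla\tilde\Phi(\hat G_0)$.

Draw $Z=(Z_1,\dots,Z_N)$ independently of the run, and call $a_t=\arg\max_i(\hat G_t+\eta Z)_i$ the leader. By the definition of the Bregman divergence,
$$D_{\tilde\Phi}(\hat G_t,\hat G_{t-1})=\mathbb E_Z\,o_t,\qquad o_t:=(\hat G_t+\eta Z)_{a_t}-(\hat G_t+\eta Z)_{a_{t-1}}.$$
The overshoot $o_t$ vanishes unless $i_t=a_{t-1}\ne a_t$, and it is at most $\hat\ell_{t,a_{t-1}}$. So, given the run before round $t$,
$$\mathbb E\big[o_t\mathbf 1\{a_{t-1}=i\}\big]\le p_{t,i}.\tag{6}$$

**The probabilities barely move.** Call arm $i$ *light* if $p_i^0<\eta^{-2/3}$, and *heavy* if $p^0_i\ge\eta^{-1/2}$. Let $\sigma$ be the first round after which some non-light coordinate of $\hat G$ has dropped by more than $\rho\eta$.

For $t\le\sigma$, pass from $\hat G_0$ to $\hat G_{t-1}$ in two steps. Lowering the non-light coordinates multiplies each probability by a factor in $[e^{-\epsilon},e^\epsilon]$. Lowering the light coordinates then moves total probability at most $2N\eta^{-2/3}$, all of it taken from light arms. Consequently, for $t\le\sigma$:

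- Non-light arms have $p_{t,i}\ge p_i^0/2$.
- Non-heavy arms have $p_{t,i}\le2\eta^{-1/2}$.
- Any set of arms with $p^0$-probability at least $\eta^{-1/2}$ keeps its probability up to a factor $e^{\pm2\epsilon}$.

In these rounds the estimate $\hat\ell_{t,i}$ of a non-light arm lies in $[0,A]$, where $A=2\eta^{2/3}$, and has conditional mean at most $1$. So the conditional mean of $e^{\hat\ell_{t,i}/A}$ is at most $e^{2/A}$, and
$$\mathbb P[\sigma\le n]\le Ne^{(2n-\rho\eta)/A}\le Ne^{-\rho\eta^{1/3}/4}.$$
By (6), the rounds after $\sigma$ contribute $O(1)$. From now on we consider only rounds $t\le\min(\sigma,n)$.

**Changes involving a non-heavy arm.** By (6), changes away from a non-heavy leader cost $O(\eta^{-1/2})$ per round.

A play of a heavy arm $i$ moves $\hat G$ by at most $2\sqrt\eta\le\rho\eta$. After this play, a non-heavy arm $j$ leads with $Z$-probability at most $e^\epsilon p_{t,j}$. Since $\hat\ell_{t,i}$ has mean at most $1$, changes from $i$ to $j$ also cost $O(\eta^{-1/2})$ per round. The total from both kinds of change is $O(\sqrt\eta)$.

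**Changes between two heavy arms.** Fix heavy arms $i\ne j$ with $\alpha:=p_j^0\le p_i^0$, and condition on $Z$. Put
$$Y_t=(\hat G_t+\eta Z)_i-(\hat G_t+\eta Z)_j.$$
This process rises only when $j$ is played and falls only when $i$ is played. Its steps have size at most $B=2/\alpha$. We charge all overshoots to the plays of $j$.

A change of leader from $j$ to $i$ has overshoot at most $\hat\ell_{t,j}\mathbf 1\{|Y_{t-1}|\le B\}$. A change from $i$ to $j$ has overshoot $|Y_t|$, with $Y_t\in[-B,0]$. Before the next change from $i$ to $j$, upward steps must cover the interval $[Y_t,0]$, and each step that meets it starts in $[-2B,0]$. The last change from $i$ to $j$ costs at most $B$. So the total overshoot for this pair is at most
$$B+2\sum_{t\le\min(\sigma,n)}\hat\ell_{t,j}\mathbf 1\{|Y_{t-1}|\le2B\}.\tag{7}$$

Because the adversary is oblivious, $Y$ is a deterministic sequence plus a martingale. Up to $\sigma$, the martingale increments are bounded by $2B$ and have conditional variance
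$$\ell_{t,i}^2\frac{1-p_{t,i}}{p_{t,i}}+\ell_{t,j}^2\frac{1-p_{t,j}}{p_{t,j}}+2\ell_{t,i}\ell_{t,j}.$$
Let $v_t$ be this expression evaluated at $p^0$. The four numbers $p_i^0$, $p_j^0$, $1-p_i^0$, $1-p_j^0$ are all at least $\eta^{-1/2}$, so the variance is within a factor $e^{\pm4\epsilon}$ of $v_t$. Also $\ell_{t,j}^2/(2\alpha)\le v_t\le B$.

Continue the martingale after $\sigma$ with independent steps $\pm\sqrt{v_t}$. Lemma 4.2, with $2B$ in place of $B$, gives
$$\mathbb P\big[t\le\sigma,\ |Y_{t-1}|\le2B\big]\le C(1+\alpha S_{t-1})^{-1/2+\delta},\qquad S_t:=\sum_{s\le t}\ell_{s,j}^2.$$
By Cauchy–Schwarz and comparison with an integral, the expectation of (7) is at most
$$B+C\sqrt n\,\Big(\sum_{t\le n}\ell_{t,j}^2(1+\alpha S_{t-1})^{-1+2\delta}\Big)^{1/2}\le\frac2\alpha+\frac{Cn^{1/2+\delta}}{\sqrt\alpha}.\tag{8}$$

It remains to average over $Z$. At any change between $i$ and $j$, every non-light coordinate has dropped by at most $\rho\eta+B\le2\rho\eta$. So the pair contributes nothing unless
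$$(\hat G_0+\eta Z)_j\ge(\hat G_0+\eta Z)_l-2\rho\eta\quad\text{for all non-light }l.$$
On this event, raising coordinate $j$ of $\hat G_0$ by $\rho\eta$ and lowering all others by $\rho\eta$ makes either $j$ or a light arm the leader. By Lemma 2.3, the event has probability at most $e^\epsilon(\alpha+N\eta^{-2/3})\le3\alpha$.

Multiplying (8) by $3\alpha$ gives $O(\eta^{1/2+\delta})$. Summing over pairs completes the proof. $\square$

*Proof of Theorem 4.1.* For bounded $\eta$ the claim follows from $R_T\le T$. For large $\eta$, split the horizon into $O(1+T/\eta)$ blocks of at most $\rho\eta/4$ rounds, and apply Lemmas 2.1 and 4.3. $\square$

**Corollary 4.4.** *With bandit feedback, $\inf_\eta R_T(\mathcal D^*,\eta)=T^{2/3+o(1)}$. If $N=2$ and Framework 1 is given $\ell_t$ in place of $\hat\ell_t$, its worst-case regret with $\mathcal D^*$ is $\Omega(T/\log^4T)$, uniformly in $\eta$.*

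*Proof.* The first claim combines Theorems 3.1 and 4.1.

For the second, if $\eta>T$, the constant losses $(0,1)$ give regret at least $q(1)T$. If $\eta\le T$, alternate $(0,1)$ and $(1,0)$. In each pair of rounds both arms lose $1$, while the learner's expected loss is
$$\tfrac12+1-q(1/\eta)=1+\tfrac12\,\mathbb P[|W|\le1/\eta].$$
The spike with index $j=\lceil\log_8T\rceil$ makes this probability at least $m_j^2\ge c/\log^4T$. $\square$

Our results settle the sufficiency half of ALT's conjecture for Framework 1, which uses exact importance weights. We have not addressed the necessity half, the dependence on $N$, or the variant with Geometric Resampling (Neu and Bartók, 2013).

Focusing relies on fine structure in the tail. For a smooth tail, the stretching step would amplify the error $u$ as much as the lattice coordinate. This suggests the following statement, which we have not proved.

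**Conjecture 4.5.** *Unconditioned Weibull noise of any shape $\kappa\in(0,1)$ satisfies $\inf_\eta R_T=T^{1/2+o(1)}$.*

## A Proof of the Drift Bound (Lemma 3.6)

Condition on the loss sequence. Suppose all gaps other than $X^j$ are at least $-a$, where $a\ge0$ and $X^1=0$. Then arm $j$ is played whenever $Z_j>X^j+a+1$ and all other $Z_i\le1$. By (3), every round $t\le\tau$ therefore satisfies
$$p_1\ge c\eta^{-1/4},\qquad p_2\ge c\,2^{-\max(X,0)/7},\qquad p_j\ge c\eta^{-11/12}\ \text{ if }j\ge3\text{ and }X^j\le b'+1.$$
Put $\xi_2=\mathrm{lv}(\eta/K^2)$, and $\xi_j=b'+1$ for $j\ge3$. In these rounds $p_1\ge K/\eta$, and $p_j\ge K/\eta$ whenever $X^j\le\xi_j$.

**Rounds with upward drift.** Fix $j\ge2$. Consider an interval of rounds that begins with $\mathrm{Push}(6\eta\Lambda)$, and in which every round has $\ell_1=0$ or $\ell_j=1$. Define
$$U_t=\exp\big(K(\xi_j-X^j_t)/10\big)\mathbf 1\{t\le\tau\}.$$
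At the start of the interval $U\le e^{K\Lambda/5}$. Rounds with $\ell_1=0$ do not increase $U$.

Consider a round $t\le\tau$ with $\ell_j=1$. If $X^j_{t-1}>\xi_j$, then $U_t\le e^{1/10}\le2$. Otherwise $z=K(X^j_t-X^j_{t-1})/10$ satisfies, conditionally on the past,
$$|z|\le\frac1{10},\qquad\mathbb Ez\ge\frac K{20\eta},\qquad\mathbb Ez^2\le\frac K{80\eta}.$$
Using $e^{-z}\le1-z+z^2$, we obtain in both cases
$$\mathbb EU_t\le\Big(1-\frac K{30\eta}\Big)\mathbb EU_{t-1}+2.$$
From the end of the opening push to the end of the interval, we thus have $\mathbb EU_t\le1+2T$. Hence
$$\mathbb P\big[t\le\tau,\ X_t^j<\xi_j-1\big]\le3Te^{-K/10}.$$

For $j\ge3$, apply this to the whole horizon. For $j=2$, apply it from the start of the warm-up, or of an attack's closing push, until the next descent or the end of play. During the opening push itself, $X$ cannot decrease.

**Descents and waits.** It remains to consider a descent that starts from $X\ge\xi_2-1$, together with the following wait. Let $M$ be the running sum of the centered increments of $X$ over those rounds $t\le\tau$ that either belong to the descent, or belong to the wait and start from $X\le0$.

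There are $O(\eta\Lambda^2)$ such increments, each of size $O(\eta^{-3/4})$. By Azuma's inequality, $\max|M|\le1$ except with probability $2\exp(-c\sqrt\eta/\Lambda^2)$.

On this event, $X\ge\xi_2-x_*-2$ during the descent. During the wait, each excursion in $(-\infty,0]$ starts at the endpoint of the descent or above $-1$, and falls by at most $2$. So $X\ge\xi_2-x_*-4$ throughout. This exceeds $-b$, because $0\le x_*-\xi_2=O(\log K)=o(b)$.

A union bound over arms, rounds and attacks gives $\mathbb P[\tau\le T]\le T^{-2}$. $\square$

## B Very Large and Very Small Noise Scales

**Lemma B.1.** *For large $T$, we have $R_T(\mathcal D^*,\eta)\ge c\min(\eta,T)$ if $\eta\ge1$, and $R_T(\mathcal D^*,\eta)\ge cT^{3/4}/\log T$ if $\eta\le T^{1/4}$.*

*Proof.* For the first bound, use the constant losses $(0,1,\dots,1)$. All gaps are non-negative, and $\mathbb EX_t\le1$ for $t\le\eta$. So $X_t\le2$ with probability at least $1/2$, and then $p_2\ge c$. Each of the first $\min(\lfloor\eta\rfloor,T)$ rounds costs constant regret.

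For the second bound, use the constant losses $(1/2,1,\dots,1)$. Let $S$ be the expected number of plays of arms other than 1, so that the expected regret is $S/2$. Call a round *low* if it starts from $\eta X<\eta\Lambda+1$, and let $L$ be the expected number of low rounds.

Define accidents and $V$ as in Section 3.3. A low round raises $\eta V$ by at most $1$ in expectation. In any other round before an accident, $\eta V$ cannot increase, and it falls by at least $1/2$ if arm 1 is played. Since $V\ge0$ and $V_0=0$,
$$L\ge\tfrac12(T-1-L-S).$$

Put $n=\lceil2\eta\Lambda\rceil+3$. Starting from a low round, $n-1$ consecutive plays of arm 1 lead to $X\le0$, where $p_1\le1/2$. So with probability at least $1/2$, another arm is played within $n$ rounds. Summing over low rounds gives $nS\ge(L-n)/2$.

Together these inequalities yield $(6n+1)S\ge T-1-3n$. Since $n=O(T^{1/4}\log T)$, the claim follows. $\square$

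## C Proof of the Small-Ball Estimate (Lemma 4.2)

Put $\beta=1/2-\delta$ and $\mathcal A\phi=\frac12\phi''+\frac12x\phi'+\beta\phi$. The function $\gamma(x)=e^{-x^2/2}$ satisfies $\mathcal A\gamma=-\delta\gamma$. The function $\psi(x)=1/(1+x^2)$ satisfies $\mathcal A\psi/\psi\to\beta-1$ as $|x|\to\infty$, so $\mathcal A\psi\le-\delta\psi/2$ outside a compact interval. For small enough $\nu>0$, the function $\phi=\gamma+\nu\psi$ therefore satisfies $\mathcal A\phi\le-\delta\phi/2$ everywhere.

Define $u(x,s)=s^{-\beta}\phi(x/\sqrt s)$. Differentiation gives
$$\tfrac12u_{xx}-u_s\le-\frac{\delta u}{2s},\qquad|u_{xx}|\le\frac{Cu}s,\qquad|u_{xxx}|\le\frac{Cu}{s^{3/2}},\qquad|u_{ss}|\le\frac{Cu}{s^2}.$$
The last three bounds use $\phi\asymp\psi$. For the same reason, $u$ changes by at most a constant factor when $x$ moves by at most $\sqrt s$, or when $s$ at most doubles.

Let $A\ge2$, and put
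$$s_t=AB^2+\sum_{t<t'\le n}v_{t'}.$$
Note that $v_t\le e^{4\epsilon}B^2\le2B^2$. Expand around $(M_{t-1}-y,\,s_t)$, and evaluate $u$ and its derivatives on the right-hand sides at that point. Conditionally on the past,
$$\mathbb E\,u(M_t-y,s_t)\le u+\frac{v_t}2u_{xx}+C(\epsilon+A^{-1/2})\frac{v_t}{s_t}u,$$
$$u(M_{t-1}-y,s_{t-1})\ge u+v_tu_s-\frac CA\,\frac{v_t}{s_t}u.$$
Choose $\epsilon$ small and $A$ large, depending only on $\delta$. Then $u(M_t-y,s_t)$ is a positive supermartingale. Since $\phi$ decreases in $|x|$,
$$\mathbb P\big[|M_n-y|\le B\big]\,(AB^2)^{-\beta}\phi(1)\le\mathbb E\,u(M_n-y,s_n)\le u(-y,s_0)\le s_0^{-\beta}\phi(0).$$
Rearranging proves the lemma. $\square$
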